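# AIC, BIC and $C_p$ over All Subsets in High-Dimensional Regression: Large True Models and Minimal Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variable selection in multivariate linear regression with $p$ responses, $k$ predictors and $n$ observations, where $p/n\to c>0$, $k/n\to\alpha$ and $\alpha+c<1$. Bai, Choi, Fujikoshi and Hu gave conditions for the strong consistency of AIC, BIC and $C_p$ when there are polynomially many candidate models, the true model is fixed and the errors have four moments. We relax all three restrictions. The search may run over all $2^k$ subsets, and the true model may contain about $\beta n$ variables. The consistency boundary of AIC is then an explicit function of $(\beta,\alpha,c)$. For $C_p$ we require a coefficient matrix of rank $o(n)$. We also address the conjecture that two moments suffice. It is true for AIC and BIC when the design is well conditioned and certain leverages are $o(1/\log n)$. It fails if $o$ is replaced by $O$, and it fails for $C_p$ even with $o$. For unrestricted designs with $\alpha>0$, the fourth moment is necessary for the strong consistency of AIC. The main tool is a uniform approximation of ratios of random determinants by ratios of their expectations.

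*MSC2020 subject classifications:* Primary 62J05, 60B20; secondary 62H12

*Keywords:* AIC; BIC; $C_p$; all-subsets selection; strong consistency; heavy tails; random matrix theory

## 1. Introduction

Multivariate linear regression relates $p$ responses to $k$ predictors, measured on $n$ units, through
$$Y=X\Theta+E\Sigma^{1/2}.\tag{1.1}$$
Here $Y$ and the error matrix $E=(e_{ij})$ are $n\times p$, the design $X=(x_1,\dots,x_k)$ is $n\times k$, and $\Sigma$ is positive definite. The nonzero rows of $\Theta$ form the true model $\mathbf j_*\subset\omega=\{1,\dots,k\}$, which variable selection aims to recover.

For $\mathbf j\subset\omega$, let $P_{\mathbf j}$ be the orthogonal projection onto the span of $\{x_l:l\in\mathbf j\}$. Put $Q_{\mathbf j}=I-P_{\mathbf j}$ and $\hat\Sigma_{\mathbf j}=Y'Q_{\mathbf j}Y/n$. Up to terms that do not involve $\mathbf j$, the criteria of Akaike (1973), Schwarz (1978) and Mallows (1973) are
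$$A_{\mathbf j}=n\log\det\hat\Sigma_{\mathbf j}+2p|\mathbf j|,\qquad B_{\mathbf j}=n\log\det\hat\Sigma_{\mathbf j}+p|\mathbf j|\log n,$$
$$C_{\mathbf j}=(n-k)\operatorname{tr}(\hat\Sigma_\omega^{-1}\hat\Sigma_{\mathbf j})+2p|\mathbf j|.$$
Let $\hat{\mathbf j}_A,\hat{\mathbf j}_B,\hat{\mathbf j}_C$ be their minimizers over a class $\mathbf J$ of candidate models. A rule is strongly consistent if, with probability one, it selects $\mathbf j_*$ for all large $n$.

For fixed $p$ and $k$, BIC is strongly consistent (Nishii et al., 1988), while AIC and $C_p$ are not. Fujikoshi et al. (2014), Yanagihara et al. (2015) and Yanagihara (2015) found that this ranking can be reversed when $p/n\to c>0$ and $k$ is fixed. The closest work to ours is Bai et al. (2022), who let $k/n\to\alpha$ and obtained the consistency boundaries in the $(\alpha,c)$ plane. They assume that $\mathbf j_*$ is fixed, that the errors have four moments, and that $|\mathbf J|$ is polynomial in $n$. The last assumption is absent from the statements in the preprint of Bai et al. (2018). The journal version imposes it to secure uniform convergence, and it excludes exhaustive search unless $k=O(\log n)$.

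Other work concerns the knock-one-out (KOO) method, which compares $\omega$ only with the $k$ models $\omega\setminus\{l\}$. See Oda and Yanagihara (2020) for normal errors, and Bai et al. (2023) for errors with four moments and a growing true model. Bai et al. (2018) conjectured that two moments suffice for their results, and Bai et al. (2023) made a similar conjecture for KOO.

This paper makes two contributions. The first is to remove the restrictions on $\mathbf J$ and $\mathbf j_*$. We show that, almost surely and uniformly over all subsets,
$$\log\frac{\det\hat\Sigma_{\mathbf j}}{\det\hat\Sigma_{\mathbf j_*}}=\log\frac{\mathbb E\det\hat\Sigma_{\mathbf j}}{\mathbb E\det\hat\Sigma_{\mathbf j_*}}+o(|\mathbf j\,\triangle\,\mathbf j_*|).\tag{1.2}$$
With four moments, this holds for every design of full rank and every signal. The error is small relative to the number of variables on which the two models differ, so one estimate controls both near and distant competitors. It follows that the AIC boundary moves with the size of the true model. It also follows that, where Bai et al. (2022) find over-specification, AIC and $C_p$ select exactly the full model.

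The second contribution concerns moments. We prove (1.2) for errors with only a finite variance under a leverage condition. Examples show that the order in this condition is sharp and that $C_p$ does not share this robustness.

Section 2 gives notation and conditions, and Section 3 states the main results. Section 4 contains the examples. The theorems are derived from three lemmas in Section 5, the technical proofs are in Section 6, and Section 7 concludes.

## 2. Notation and statements of conditions

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $s_1\ge s_2\ge\dots\ge s_{\min}$ for singular values, and $\preceq$ for the positive semidefinite order. A random variable is *standardized* if it has mean zero and variance one. Constants $C$ may change from line to line. A statement about a selection rule holds *a.s.* if, with probability one, it holds for all large $n$.

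The objects $X,\Theta,\Sigma,\mathbf j_*,\mathbf J$ are nonrandom and may depend on $n$. Put $k_*=|\mathbf j_*|$ and $M=X\Theta\Sigma^{-1/2}$. For a model $\mathbf j$, let
$$m=|\mathbf j\setminus\mathbf j_*|,\qquad s=|\mathbf j_*\setminus\mathbf j|$$
be its numbers of spurious and missing variables. The under-specified models form the class $\mathbf J_-=\{\mathbf j\in\mathbf J:s\ge1\}$.

**(A1)** $c_n=p/n\to c\in(0,1)$, $k/n\to\alpha<1-c$, $k_*/n\to\beta\in[0,\alpha]$, and $k_*<k$.

**(A2)** $X$ has rank $k$, and $\mathbf J$ contains $\mathbf j_*$ and $\omega$.

**(A3)** For each $n$, the entries of $E$ are independent and standardized. Their fourth moments are uniformly bounded, and $n^{-1/2}\max_{i,j}|e_{ij}|\to0$ almost surely.

For heavier tails we replace (A3) by two conditions. Let $\tilde X$ have columns $\tilde x_l=Q_{\mathbf j_*}x_l/\|Q_{\mathbf j_*}x_l\|$, $l\notin\mathbf j_*$. Let $P^M$ be the projection of $\mathbb R^p$ onto the row space of $M$. Let $h_n$ be the largest among the squared entries of $\tilde X$ and the diagonal entries of $P_{\mathbf j_*}$ and $P^M$.

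**(B1)** $E$ is the upper left corner of an infinite array of i.i.d. standardized variables.

**(B2)** $\tilde X'\tilde X\succeq\lambda_0I$ for a constant $\lambda_0>0$, and $h_n\log n\to0$.

**Remark 2.1.** (i) By the Borel–Cantelli lemma, (B1) and $\mathbb Ee_{11}^4<\infty$ imply (A3). The Lindeberg condition of Bai et al. (2022) gives the limit in (A3) in probability. Passing to subsequences then shows that our conclusions under (A3) hold with probability tending to one.

(ii) Since $k_*\le nh_n$, condition (B2) forces $\beta=0$. It allows $k_*$ to grow at any rate $o(n/\log n)$.

## 3. Main results

### 3.1. Preliminary results from random matrix theory

We use three known facts.

**(F1)** (Bandeira and van Handel, 2016, Corollary 3.12 and Remark 3.13.) Let $R$ be $n\times p$, $p\le n$, with independent centered entries bounded by $b$ and with variances at most $v^2$. There is an absolute constant $C_0$ such that $\mathbb P(\|R\|>C_0(v\sqrt n+t))\le2ne^{-t^2/b^2}$ for $t\ge 0$.

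**(F2)** Let $B$ be $n\times p$ with independent, standardized, uniformly bounded entries. Let $Q$ be a nonrandom projection with $\operatorname{rank}Q/n\to1-\alpha>c$. Then $s_{\min}(QB)/\sqrt n\to\sqrt{1-\alpha}-\sqrt c$ in probability. This is the case $TT^*=I$ of edge rigidity in Knowles and Yin (2017, Section 3 and Example 2.8). For i.i.d. entries see Bai and Silverstein (1999).

**(F3)** An $a$-Lipschitz function of a standard normal vector differs from its mean, or from its median, by more than $t$ with probability at most $2e^{-t^2/(2a^2)}$ (Boucheron et al., 2013).

Call a sequence of random $n\times p$ matrices $F$ *regular* if the following holds, possibly on an extension of the probability space. For each $\delta>0$ there are a constant $K$ and matrices $B=(f_{ij}(g_{ij}))$ such that
$$\limsup_n n^{-1/2}\|F-B\|\le\delta\quad\text{almost surely}.\tag{3.1}$$
Here, for each $n$, the $g_{ij}$ are independent $N(0,1)$ variables, the nonrandom functions $f_{ij}$ are $K$-Lipschitz and bounded by $K$, and the entries of $B$ are standardized. Lemma 6.3 shows that $E$ is regular under (A3).

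For a subspace $V\subset\mathbb R^n$, let $Q_V$ be the projection onto $V^\perp$ and let $N=n-\dim V$. For an $n\times q$ matrix $Z$ with $q\le N$, define
$$\Delta(V;Z)=\det(Z'Q_VZ),\qquad \bar\Delta(V;Z)=(N)_q\sum_{l=0}^q\frac{\chi_l(Z'Q_VZ)}{(N)_l}.\tag{3.2}$$
Here $(N)_l=N(N-1)\cdots(N-l+1)$, and $\chi_l$ is the $l$-th elementary symmetric function of the eigenvalues. Lemma 6.1 shows that $\bar\Delta$ is the expectation of $\Delta$ when standardized noise is added to $Z$.

A *comparison* $\pi=(\Omega,V,W,Z,\mathcal I,d)$ consists of subspaces $V\subset W\subset\Omega\subset\mathbb R^n$, an $n\times p$ matrix $Z$ with columns in $\Omega$, a nonempty set $\mathcal I$ of column indices, and an integer $d\ge\max(1,\dim W-\dim V)$. Put
$$\rho_\pi(F)=\log\frac{\Delta(W;(Z+F)_{\mathcal I})}{\Delta(V;(Z+F)_{\mathcal I})},\qquad\bar\rho_\pi=\log\frac{\bar\Delta(W;Z_{\mathcal I})}{\bar\Delta(V;Z_{\mathcal I})}.$$
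A sequence of nonrandom families of comparisons is *admissible* if, for some $\varepsilon_n\to0$:

- at most $e^{\varepsilon_nn}$ distinct spaces $\Omega$ occur, each of dimension at most $k+\varepsilon_nn$;
- for each $d$, at most $e^{\varepsilon_nnd}$ comparisons have last component $d$.

**Proposition 3.1.** *Assume (A1), let $F$ be regular, and put $\sigma=(\sqrt{1-\alpha}-\sqrt c)/4$. For any admissible family, with probability one, $\|F\|\le C\sqrt n$ and $\min_\Omega s_{\min}(Q_\Omega F)\ge\sigma\sqrt n$ for all large $n$, and*
$$\max_\pi d^{-1}|\rho_\pi(F)-\bar\rho_\pi|\to0.$$

### 3.2. Asymptotics of the AIC, BIC and $C_p$ selection rules

Define
$$\phi(\beta,\alpha,c)=2c+\frac1{\alpha-\beta}\int_\beta^\alpha\log\Big(1-\frac c{1-t}\Big)dt,\qquad\psi(\alpha,c)=\frac{c(1-\alpha-2c)}{1-\alpha-c},$$
with $\phi$ extended by continuity to $\beta=\alpha$. The functions $\phi(0,\alpha,c)$ and $\psi$ are those of Bai et al. (2022). Let
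$$\Phi_{\mathbf j}=\frac1nM'Q_{\mathbf j}M,\qquad\kappa_{\mathbf j}=\operatorname{tr}\Phi_{\mathbf j},\qquad\tau_{\mathbf j}=\sum_{l=0}^p\frac{n^l\chi_l(\Phi_{\mathbf j})}{(n-|\mathbf j|)_l},$$
$$\mu_{\mathbf j}=\log\tau_{\mathbf j}+\sum_{t=0}^{|\mathbf j|-1}\log\Big(1-\frac p{n-t}\Big).$$
Note that $\tau_{\mathbf j}\ge\det(I+\Phi_{\mathbf j})\ge1$, and $\tau_{\mathbf j}=1$ if $s=0$. The deterministic counterparts of the criteria are
$$\bar A_{\mathbf j}=\mu_{\mathbf j}-\mu_{\mathbf j_*}+2c_n(m-s),\qquad\bar B_{\mathbf j}=\mu_{\mathbf j}-\mu_{\mathbf j_*}+c_n(m-s)\log n,$$
$$\bar C_{\mathbf j}=\frac{1-\alpha}{1-\alpha-c}\,\kappa_{\mathbf j}+(m-s)\psi(\alpha,c).$$
Let $\Gamma_n^A=\min_{\mathbf j\in\mathbf J_-}\bar A_{\mathbf j}/s$ be the smallest cost per missing variable, with $\min\emptyset=\infty$. Define $\Gamma_n^B$ and $\Gamma_n^C$ in the same way.

**Theorem 3.2 (AIC).** *Assume (A1)–(A3).*

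1. *If $\phi(\beta,\alpha,c)<0$, then $\hat{\mathbf j}_A\in\{\omega\}\cup\mathbf J_-$ a.s. If also $\phi(0,\alpha,c)<0$, then $\hat{\mathbf j}_A=\omega$ a.s.*
2. *Let $\phi(\beta,\alpha,c)>0$. If $\liminf\Gamma_n^A>0$, then AIC is strongly consistent. If $\limsup\Gamma_n^A<0$, then $\hat{\mathbf j}_A\in\mathbf J_-$ a.s.*

**Theorem 3.3 (BIC).** *Assume (A1)–(A3). If $\liminf\Gamma_n^B>0$, then BIC is strongly consistent. If $\limsup\Gamma_n^B<0$, then $\hat{\mathbf j}_B\in\mathbf J_-$ a.s.*

**Theorem 3.4 ($C_p$).** *Assume (A1)–(A3) and $\operatorname{rank}\Theta=o(n)$, which is automatic when $\beta=0$.*

1. *If $\psi(\alpha,c)<0$, then $\hat{\mathbf j}_C=\omega$ a.s.*
2. *Let $\psi(\alpha,c)>0$. If $\liminf\Gamma_n^C>0$, then $C_p$ is strongly consistent. If $\limsup\Gamma_n^C<0$, then $\hat{\mathbf j}_C\in\mathbf J_-$ a.s.*

**Theorem 3.5 (Finite variance).** *Assume (A1), (A2), (B1) and (B2). Then Theorem 3.2(2) and Theorem 3.3 remain true. If $\phi(0,\alpha,c)<0$, then $\hat{\mathbf j}_A\ne\mathbf j_*$ a.s.*

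*If $k_*$ is bounded and $h_n$ is defined from $\tilde X$ alone, the same conclusions hold with probability tending to one.*

**Remark 3.6.** The function $\phi$ is strictly decreasing in $\beta$. For example, $\phi(0,0.3,0.5)\approx0.08$ and $\phi(0.2,0.3,0.5)\approx-0.10$. At these dimensions AIC recovers a small true model with a strong signal. It cannot recover a true model of size $0.2n$, however strong the signal is.

**Remark 3.7.** Suppose that $\phi(\beta,\alpha,c)>0$, $X'X\succeq\lambda nI$ and $\Theta_{\mathbf j_*}\Sigma^{-1}\Theta_{\mathbf j_*}'\succeq\theta I$, where $\Theta_{\mathbf j_*}$ consists of the nonzero rows of $\Theta$. Then $\Phi_{\mathbf j}$ has $s$ eigenvalues of size at least $\lambda\theta$. By (5.3) and (5.4) below, $\Gamma_n^A\ge\log(1+\lambda\theta)-2c_n$ for large $n$. Thus $\log(1+\lambda\theta)>2c$ is a simple sufficient signal condition.

**Remark 3.8.** Let $k_*$ be bounded and $\phi>0$. Models with $m>s$ then meet the condition on $\Gamma_n^A$ automatically. For $m\le s$,
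$$\bar A_{\mathbf j}=\log\det(I+\Phi_{\mathbf j})-(s-m)\{2c+\log(1-c)\}+o(1).$$
For $m<s$ we therefore recover the condition of Bai et al. (2022).

Their statement omits $m=s$, but some condition is needed there. Take normal errors, $\mathbf j_*=\{1\}$ and $x_2=x_1+tv$ with a unit vector $v\perp x_1$. The derivative of $A_{\{2\}}-A_{\{1\}}$ at $t=0$ is almost surely nonzero, and reflection in $v^\perp$ shows that its law is symmetric. Hence $\mathbb P(A_{\{2\}}<A_{\{1\}})\ge1/3$ when $t=t_n$ is small enough.

### 3.3. Recommendations

If the true model may be large, the plug-in check $\phi(0,k/n,p/n)>0$ is too optimistic for AIC. One should check $\phi(\bar k/n,k/n,p/n)>0$, where $\bar k$ is an upper bound for $k_*$. Without such a bound, the check becomes $2p/n+\log(1-p/(n-k))>0$. When heavy tails are a concern, Theorem 3.5 and the next section favor AIC over $C_p$.

## 4. Examples

The examples rest on a single large error, as does the classical proof that a bounded largest sample eigenvalue requires four moments (Bai et al., 1988).

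**Theorem 4.1.** *Assume (A1) and (B1), with $k_*=1$, $\alpha>0$ and $\phi(0,\alpha,c)>0$. Let $\mathbf J$ consist of all subsets. In each case below there is a model (1.1) with $\tilde X'\tilde X=I$, $\Gamma_n^A\to\infty$ and $\min_{\mathbf J_-}\kappa_{\mathbf j}\to\infty$ that has the stated property.*

1. *If $\mathbb Ee_{11}^4=\infty$: with probability one, $\hat{\mathbf j}_A\neq\mathbf j_*$ infinitely often.*
2. *If $\mathbb P(|e_{11}|>z)\ge z^{-r}$ for some $r\in(2,4)$ and all large $z$: $h_n=O(1/\log n)$ and $\mathbb P(\hat{\mathbf j}_A=\mathbf j_*)\to0$.*
3. *Under the same tail condition: (B2) holds and AIC is strongly consistent, but $\mathbb P(\hat{\mathbf j}_C=\mathbf j_*)\to0$, whatever the sign of $\psi$.*

*Proof.* Let $q=O(\log^2n)$ be a power of two. Take $x_2,\dots,x_k$ to be the first $k-1$ columns of a block diagonal matrix, padded with zeros, whose blocks are $q\times q$ orthogonal Hadamard matrices with entries $\pm q^{-1/2}$. Let $x_1$ be the indicator of the last $p$ rows. Take $\mathbf j_*=\{1\}$, $\Sigma=I$ and $M=x_1(1,\dots,1)$.

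For large $n$, $x_1$ is orthogonal to the other columns and $h_n=1/q$. For every $\mathbf j\in\mathbf J_-$, the only nonzero eigenvalue of $\Phi_{\mathbf j}$ is $p^2/n$. Together with (5.3) and (5.4), this gives the signal conditions. Section 6.3 shows, without using (B2), that $\hat\Sigma_\omega$ is almost surely nonsingular for large $n$.

Fix $z\ge\sqrt{2n}$. Call column $l$ of $E$ *exceptional* if some row $i$ of a complete block satisfies $|e_{il}|>z$ and $\sum_{i'\ne i}e_{i'l}^2\le2n$. These events are disjoint for different $i$, and there are at least $k/2$ such rows. By Markov's inequality, each column is exceptional with probability at least
$$k\,\mathbb P(|e_{11}|>z)/4,\tag{4.1}$$
independently of the other columns.

Given an exceptional column $l$, let $\mathbf j$ consist of variable 1 and the block containing row $i$. Put $G_{\mathbf j}=E'Q_{\mathbf j}E$. Then $(G_{\mathbf j_*}-G_{\mathbf j})_{ll}\ge z^2$ and $(G_\omega)_{ll}\le(G_{\mathbf j})_{ll}\le2n$. Since $G_\omega\preceq G_{\mathbf j}\preceq G_{\mathbf j_*}$, Rayleigh quotients give
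$$\frac{A_{\mathbf j}-A_{\mathbf j_*}}n\le2c_nq-\log\frac{z^2}{2n},\qquad\frac{C_{\mathbf j}-C_{\mathbf j_*}}n\le2c_nq-\Big(1-\frac kn\Big)\frac{z^2}{2n}.\tag{4.2}$$

For (1), take $q=1$ and $z=4\sqrt n$, so that the first bound is negative. Along $n=2^t$, use only the columns with $p(n/2)<l\le p(n)$. The resulting events are independent for large $t$. The assumption $\mathbb Ee_{11}^4=\infty$ gives $\sum_t4^t\,\mathbb P(|e_{11}|>4\cdot2^{t/2})=\infty$. Now (4.1) and the second Borel–Cantelli lemma apply.

For (2) and (3), take $z=n^b$ with $1/2<b<2/r$. By (4.1), an exceptional column exists with probability tending to one. For (2), let $q$ be the largest power of two not exceeding $(b-1/2)\log n$. The first bound in (4.2) is then negative for large $n$. For (3), take $q\asymp\log^2n$. The second bound is then negative, while Theorem 3.5 applies to AIC. ∎

## 5. Proofs of Theorems 3.2–3.5

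### 5.1. Preliminaries

In the next three lemmas, $\mathbf j_0\subset\omega$ is a nonrandom reference model and $d=|\mathbf j\,\triangle\,\mathbf j_0|$. The error terms are almost sure and uniform over all $\mathbf j\subset\omega$ with $\mathbf j\ne\mathbf j_0$.

**Lemma 5.1.** *Under (A1)–(A3),*
$$\log\det\hat\Sigma_{\mathbf j}-\log\det\hat\Sigma_{\mathbf j_0}=\mu_{\mathbf j}-\mu_{\mathbf j_0}+o(d).\tag{5.1}$$

**Lemma 5.2.** *Under (A1)–(A3), if $\operatorname{rank}\Theta=o(n)$ and $\mathbf j_0\supset\mathbf j_*$, then*
$$n^{-1}(C_{\mathbf j}-C_{\mathbf j_0})=\bar C_{\mathbf j}-\bar C_{\mathbf j_0}+o(d+\kappa_{\mathbf j}).\tag{5.2}$$

**Lemma 5.3.** *Under (A1), (A2), (B1) and (B2), formula (5.1) holds for $\mathbf j_0=\mathbf j_*$. If $k_*$ is bounded and $h_n$ is defined from $\tilde X$ alone, it holds uniformly in probability.*

### 5.2. Proof of Theorem 3.2

The function $g(r)=\sum_{t=0}^{r-1}\{2c_n+\log(1-p/(n-t))\}$ is concave on $\{0,\dots,k\}$, and
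$$\bar A_{\mathbf j}=\log\tau_{\mathbf j}+g(|\mathbf j|)-g(k_*).\tag{5.3}$$
The slope $\phi_n=\{g(k)-g(k_*)\}/(k-k_*)$ is a Riemann average that tends to $\phi=\phi(\beta,\alpha,c)$. For $k_*\le r\le k$, concavity gives
$$g(r)-g(k_*)\ge(r-k_*)\phi_n,\qquad g(r)-g(k)\ge-(k-r)\phi_n.\tag{5.4}$$

Suppose that $\phi<0$. Lemma 5.1 with $\mathbf j_0=\omega$ and the second inequality give, uniformly over $\mathbf j\supset\mathbf j_*$,
$$n^{-1}(A_{\mathbf j}-A_\omega)\ge(k-|\mathbf j|)(|\phi|-o(1)).$$
This proves the first claim in (1). If $\phi(0,\alpha,c)<0$, use the chord of $g$ over $[0,k]$ together with $\tau_{\mathbf j}\ge1$. The same bound then holds for every $\mathbf j$, with $\phi(0,\alpha,c)$ in place of $\phi$.

Suppose that $\phi>0$, and take $\mathbf j_0=\mathbf j_*$, so that $d=m+s$. Lemma 5.1 gives $n^{-1}(A_{\mathbf j}-A_{\mathbf j_*})=\bar A_{\mathbf j}+o(d)$. By (5.3) and (5.4), $\bar A_{\mathbf j}\ge(m-s)\phi_n$ when $m\ge s$. In particular, $\bar A_{\mathbf j}\ge\phi_nd/3$ when $m\ge2s$. Hence a.s. no such model beats $\mathbf j_*$, and this includes all over-specified models.

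If $\Gamma_n^A\ge\varepsilon>0$, every remaining competitor has $\bar A_{\mathbf j}\ge\varepsilon s\ge\varepsilon d/3$. This proves consistency. If $\Gamma_n^A\le-\varepsilon$, a minimizing model has $m<s$, so $\bar A_{\mathbf j}\le-\varepsilon d/2$. It beats $\mathbf j_*$ a.s., and therefore $\hat{\mathbf j}_A\in\mathbf J_-$. ∎

### 5.3. Proof of Theorem 3.3

Replace $2c_n$ by $c_n\log n$ in $g$. Then $g$ is still concave and $\phi_n\to\infty$. The error in (5.1) does not involve the penalty, so the argument for $\phi>0$ applies unchanged. ∎

### 5.4. Proof of Theorem 3.4

If $\psi<0$, then $\bar C_{\mathbf j}-\bar C_\omega\ge\kappa_{\mathbf j}+|\psi|(k-|\mathbf j|)$. Lemma 5.2 with $\mathbf j_0=\omega$ proves (1).

Let $\psi>0$ and $\mathbf j_0=\mathbf j_*$. We always have $\kappa_{\mathbf j}\le|\bar C_{\mathbf j}|+\psi d$, so the error in (5.2) is $o(d+|\bar C_{\mathbf j}|)$. Also $\bar C_{\mathbf j}\ge(m-s)\psi$. The case analysis in Section 5.2 now proves (2). ∎

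### 5.5. Proof of Theorem 3.5

The proofs of Theorem 3.2(2) and Theorem 3.3 use (5.1) only for $\mathbf j_0=\mathbf j_*$, and Lemma 5.3 supplies this case. Since $\beta=0$, it also gives $n^{-1}(A_\omega-A_{\mathbf j_*})=(k-k_*)\{\phi(0,\alpha,c)+o(1)\}$. This proves the remaining claim. ∎

## 6. Proofs of Proposition 3.1 and Lemmas 5.1–5.3

The selection rules and the left sides of (5.1) and (5.2) are unchanged by $Y\mapsto Y\Sigma^{-1/2}$. We may therefore take $Y=M+E$.

We use one identity repeatedly. Let $\Pi$ be the projection onto $(V+\operatorname{col}Z)^\perp$. Computing the Gram determinant of $Q_V(Z,U)$ in two orders gives
$$\Delta(V;Z)\det(U'\Pi U)=\det(U'Q_VU)\,\Delta(V+\operatorname{col}U;Z).\tag{6.1}$$
In particular, if the columns of $U$ form an orthonormal basis of $W\cap V^\perp$ and $\Delta(V;Z)>0$, then
$$\Delta(W;Z)/\Delta(V;Z)=\det(U'\Pi U).\tag{6.2}$$

### 6.1. Proof of Proposition 3.1

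Concentration has been used before to compare a determinant with its expectation, for example by Friedland et al. (2004). Here we need a tail of order $e^{-c_\varepsilon nd}$ for deviations of size $\varepsilon d$. The first lemma locates the center, and the second supplies the Lipschitz constant.

**Lemma 6.1.** *Let $Z$ be a nonrandom $n\times q$ matrix, and let $B$ have independent standardized entries bounded by $K$. Write $\Delta=\Delta(V;Z+B)$, where $N=n-\dim V\ge q$. Then*
$$\mathbb E\Delta=\bar\Delta(V;Z),\qquad\mathbb E\Delta^2\le\exp\{C_Kq/(N-q+1)\}(\mathbb E\Delta)^2.$$

*Proof.* Let $y_i=z_i+b_i$ be the columns of $Z+B$. Then $\Delta=\Delta_{(i)}\,y_i'\Pi_{(i)}y_i$. Here $\Delta_{(i)}\ge0$ and the projection $\Pi_{(i)}$ depend only on the other columns, and $\operatorname{rank}\Pi_{(i)}\ge N-q+1$.

Thus $\mathbb E\Delta$ depends only on the means and covariances of the columns, and we may compute it for normal errors. This computation is classical. After rotations, $\Delta$ is the Gram determinant of an $N\times q$ matrix of independent entries with unit variance. Their means are $\sqrt{\lambda_i}$ in position $(i,i)$ and zero elsewhere, where the $\lambda_i$ are the eigenvalues of $Z'Q_VZ$. Expand by the Cauchy–Binet formula. Products of two different entries in one column have mean zero, so
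$$\mathbb E\Delta=\sum_{\iota}\prod_{i=1}^q\big(1+\lambda_i1\{\iota(i)=i\}\big)=\sum_{l=0}^q\chi_l(Z'Q_VZ)\frac{(N-l)!}{(N-q)!}.$$
Here $\iota$ runs over injections of $\{1,\dots,q\}$ into $\{1,\dots,N\}$. The last expression is $\bar\Delta(V;Z)$.

Next put $D_i=\mathbb E(\Delta\mid y_1,\dots,y_i)$. Then $D_i=y_i'R_iy_i$, where $R_i=\mathbb E(\Delta_{(i)}\Pi_{(i)}\mid y_1,\dots,y_{i-1})\succeq0$. The rank bound gives $\|R_i\|\le\operatorname{tr}R_i/(N-q+1)$. Also $D_{i-1}=\operatorname{tr}R_i+z_i'R_iz_i$. Consequently,
$$\operatorname{Var}(D_i\mid y_1,\dots,y_{i-1})\le C_K(\operatorname{tr}R_i^2+\|R_iz_i\|^2)\le C_K\|R_i\|D_{i-1}\le\frac{C_KD_{i-1}^2}{N-q+1}.$$
Iterating over $i$ proves the second claim. ∎

Let $\mathcal G_\Omega=\{F:s_{\min}(Q_\Omega F)\ge\sigma\sqrt n\}$. Both determinants in $\rho_\pi(F)$ are positive on this set.

**Lemma 6.2.** *For $F,\tilde F\in\mathcal G_\Omega$,*
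$$|\rho_\pi(F)-\rho_\pi(\tilde F)|\le\frac2{\sigma\sqrt n}\min\big\{d\,\|F-\tilde F\|,\ \sqrt d\,\|F-\tilde F\|_F\big\}.\tag{6.3}$$

*Proof.* Deleting columns preserves the lower bound on $s_{\min}$ and does not increase either norm. We may therefore assume that $\mathcal I$ contains all columns.

Apply (6.2) to $Z+F$, and write $R=\Pi U=U-H-(Z+F)b$, where the columns of $H$ lie in $V$. Then $Q_\Omega R=-Q_\Omega Fb$. Hence $b=-(Q_\Omega F)^+R$, where $+$ denotes the Moore–Penrose inverse. Put
$$\tilde R=U-H-(Z+\tilde F)b=\{I+(\tilde F-F)(Q_\Omega F)^+\}R.$$
If $\tilde\Pi$ is the projection associated with $Z+\tilde F$, then $U'\tilde\Pi U=\tilde R'\tilde\Pi\tilde R\preceq\tilde R'\tilde R$. Since $R$ has at most $d$ columns,
$$\det(U'\tilde\Pi U)\le\det(R'R)\prod_{i\le d}\Big(1+\frac{s_i(\tilde F-F)}{\sigma\sqrt n}\Big)^2.$$
Take logarithms, use $\log(1+x)\le x$, and exchange the roles of $F$ and $\tilde F$. ∎

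We now prove the proposition. Fix $\delta<\sigma$ and take $B$ and $K$ as in (3.1). All estimates below are uniform over the family.

*Step 1: the extreme singular values.* By (F2), the median of $s_{\min}(Q_\Omega B)$ exceeds $3\sigma\sqrt n$ for large $n$. This is uniform in $\Omega$, because (F2) applies along any sequence of these spaces after enlarging them if necessary. By (F3),
$$\mathbb P\big(s_{\min}(Q_\Omega B)<2\sigma\sqrt n\big)\le2e^{-\sigma^2n/(2K^2)}.$$
A union bound, the Borel–Cantelli lemma and (3.1) show that, almost surely, $B$ and $F$ lie in every $\mathcal G_\Omega$ for large $n$. By (F1), their norms are eventually at most $(2C_0+1)\sqrt n$.

*Step 2: the center.* Extend $\rho_\pi$ from $\mathcal G_\Omega$ to all matrices without increasing its Frobenius Lipschitz constant. Let $\tilde\rho_\pi$ be the value of this extension at $B$. By (6.3) and (F3),
$$\mathbb P(|\tilde\rho_\pi-\mathbb E\tilde\rho_\pi|>t)\le2\exp\{-\sigma^2nt^2/(8K^2d)\}.\tag{6.4}$$

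First let $d=1$. Put $\xi_V=\Delta(V;(Z+B)_{\mathcal I})/\bar\Delta(V;Z_{\mathcal I})$, and define $\xi_W$ likewise. By Lemma 6.1, both have mean one and bounded second moment. The event
$$\mathcal A=\{B\in\mathcal G_\Omega,\ |\tilde\rho_\pi-\mathbb E\tilde\rho_\pi|\le n^{-1/4}\}$$
has probability tending to one. By the Cauchy–Schwarz inequality, $\mathbb E\xi_V1_{\mathcal A}$ and $\mathbb E\xi_W1_{\mathcal A}$ both tend to one. On $\mathcal A$ we have $\xi_W=\xi_V\exp(\tilde\rho_\pi-\bar\rho_\pi)$. It follows that $\mathbb E\tilde\rho_\pi-\bar\rho_\pi\to0$.

For general $d$, join $V$ to $W$ by at most $d$ one-dimensional extensions. Both $\rho_\pi$ and $\bar\rho_\pi$ telescope, so the case $d=1$ and (6.4) give
$$\mathbb E\big[|\rho_\pi(B)-\bar\rho_\pi|\,1\{B\in\mathcal G_\Omega\}\big]=o(d).\tag{6.5}$$

*Step 3: uniformity.* By (6.4), $\mathbb E|\tilde\rho_\pi-\mathbb E\tilde\rho_\pi|=O(\sqrt{d/n})$. Together with (6.5) and Step 1, this gives $\mathbb E\tilde\rho_\pi-\bar\rho_\pi=o(d)$. Hence, for each $\varepsilon>0$ and large $n$,
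$$\mathbb P\big(B\in\mathcal G_\Omega,\ |\rho_\pi(B)-\bar\rho_\pi|>\varepsilon d\big)\le2\exp\{-\sigma^2\varepsilon^2nd/(32K^2)\}.$$
By admissibility, these bounds are summable over $\pi$ and $n$. The proposition therefore holds for $B$. The spectral norm bound in (6.3) now yields
$$\limsup_n\max_\pi d^{-1}|\rho_\pi(F)-\bar\rho_\pi|\le2\delta/\sigma\quad\text{almost surely}.$$
Let $\delta\to0$ along a sequence. ∎

### 6.2. Proofs of Lemmas 5.1 and 5.2

Let $\bar E$ be obtained by centering the variables $e_{ij}1\{|e_{ij}|\le n^{2/5}\}$.

**Lemma 6.3.** *Under (A3) or (B1), $\bar E$ is regular. Under (A3), $E$ is regular.*

*Proof.* By the quantile transform, write $e_{ij}=f^0_{ij}(g_{ij})$ with $f_{ij}^0$ nondecreasing. The variables $e_{ij}^2$ are uniformly integrable. Clipping $f_{ij}^0$ to $[-a,a]$ therefore causes a uniformly small $L^2$ error when $a$ is large.

If $f$ is a clipped function, then $f_t(x)=t^{-1}\int_x^{x+t}f$ is $(2a/t)$-Lipschitz, and
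$$\mathbb E\{f_t(g_{ij})-f(g_{ij})\}^2\le2a\int\{f(x+t)-f(x)\}\,dx\le4a^2t.$$
Choose $t$ small and standardize. For any $\delta>0$, this gives a matrix $B$ of the required form with $\mathbb E(e_{ij}-b_{ij})^2\le\delta^2$.

The entries of $\bar E-B$ are independent, centered and $O(n^{2/5})$, with variances at most $(\delta+o(1))^2$. Fact (F1) with $t=n^{9/20}$ gives $\limsup n^{-1/2}\|\bar E-B\|\le C_0\delta$ almost surely.

Under (A3), $\mathbb P(|e_{ij}|>n^{2/5})\le Cn^{-8/5}$. The probability that some row or column has six such entries is $O(n^{-13/5})$, which is summable. The matrix of these entries thus eventually has norm at most $5\max|e_{ij}|=o(\sqrt n)$. Its expectation has entries $O(n^{-6/5})$. Hence $\|E-\bar E\|=o(\sqrt n)$ almost surely. ∎

From now on, $V_{\mathbf j}$ denotes the range of $P_{\mathbf j}$.

*Proof of Lemma 5.1.* Apply Proposition 3.1 with $F=E$, $Z=M$, $\Omega=V_\omega$, all columns, and $d=|\mathbf j\,\triangle\,\mathbf j_0|$. Use the pairs $V_{\mathbf j}\subset V_{\mathbf j\cup\mathbf j_0}$ and $V_{\mathbf j_0}\subset V_{\mathbf j\cup\mathbf j_0}$. At most $2k^d$ comparisons have a given $d$, so the family is admissible. Subtract the two estimates, and note that $\log\bar\Delta(V_{\mathbf j};M)=\mu_{\mathbf j}+\log(n)_p$. ∎

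*Proof of Lemma 5.2.* Put $G=E'Q_\omega E$ and $\gamma=1-\alpha-c$. For unit vectors $u\in V_\omega$ and $\theta\in\mathbb R^p$, apply Proposition 3.1 with
$$W=\Omega=V_\omega,\quad V=V_\omega\cap u^\perp,\quad Z=t\sqrt n\,u\theta',\quad t\in\{0,\pm1\},\quad d=1.$$
By (3.2), $\bar\Delta(V;Z)/\bar\Delta(W;Z)=1+(p+nt^2)/(n-k-p+1)$. The matrix determinant lemma therefore gives
$$(E'u+t\sqrt n\theta)'G^{-1}(E'u+t\sqrt n\theta)\to(c+t^2)/\gamma.$$
Comparing the three values of $t$, we obtain
$$u'EG^{-1}E'u\to c/\gamma,\qquad\sqrt n\,\theta'G^{-1}E'u\to0,\qquad n\theta'G^{-1}\theta\to1/\gamma.\tag{6.6}$$
These limits are almost sure and uniform over any $e^{o(n)}$ nonrandom pairs $(u,\theta)$. The unit sphere of the row space of $M$ has a $1/4$-net of size at most $9^{\operatorname{rank}M}=e^{o(n)}$. Hence
$$\|P^M(nG^{-1}-\gamma^{-1}I)P^M\|\to0,\qquad\sqrt n\,\|P^MG^{-1}E'u\|\to0,\tag{6.7}$$
the latter uniformly over any $e^{o(n)}$ nonrandom vectors $u$.

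Write $Q_{\mathbf j}-Q_{\mathbf j\cup\mathbf j_0}=U_1U_1'$ and $Q_{\mathbf j_0}-Q_{\mathbf j\cup\mathbf j_0}=U_2U_2'$, where $U_1$ and $U_2$ have orthonormal columns. Let $U$ be either matrix, let $r\le d$ be its rank, and put $\kappa=\|M'U\|_F^2/n$. We claim that, uniformly,
$$\operatorname{tr}(U'YG^{-1}Y'U)=(rc+\kappa)/\gamma+o(d+\kappa).\tag{6.8}$$
This implies (5.2), because $\kappa=\kappa_{\mathbf j}$ for $U_1$, $\kappa=0$ for $U_2$, and $\operatorname{rank}U_1-\operatorname{rank}U_2=|\mathbf j_0|-|\mathbf j|$.

Substitute $Y=M+E$ in (6.8). The term quadratic in $M$ is $\kappa/\gamma+o(\kappa)$ by (6.7).

The cross term is at most $2\sqrt{n\kappa}\,\|P^MG^{-1}E'U\|_F$ in absolute value. Choose $\delta_n\to0$ with $\operatorname{rank}M=o(\delta_nn)$. There are $e^{o(n)}$ models with $d\le\delta_nn$, and for them (6.7) gives $n\|P^MG^{-1}E'U\|_F^2=o(d)$. For the other models, this quantity is at most $C\operatorname{rank}M=o(d)$. The cross term is thus $o(d+\kappa)$.

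The remaining term is $f_U(E)$, where $f_U(F)=\operatorname{tr}\{U'F(F'Q_\omega F)^{-1}F'U\}$. Let
$$\mathcal G=\mathcal G_{V_\omega}\cap\{F:\|F\|\le(2C_0+1)\sqrt n\}.$$
By the resolvent identity, $F\mapsto F(F'Q_\omega F)^{-1}F'$ is bounded and $Cn^{-1/2}$-Lipschitz on $\mathcal G$ in spectral norm. It is also $Cn^{-1/2}$-Lipschitz in Frobenius norm. So $f_U$ satisfies (6.3) on $\mathcal G$, with a different constant.

An approximating matrix $B$ is itself regular, so the first limit in (6.6) holds for $B$ along any nonrandom sequence $u$. Bounded convergence and summation over the columns of $U$ give
$$\mathbb E\big[|f_U(B)-rc/\gamma|\,1\{B\in\mathcal G\}\big]=o(d)$$
uniformly. This is the analogue of (6.5). Step 3 of Section 6.1 now applies to $f_U$ and yields $f_U(E)=rc/\gamma+o(d)$. This proves (6.8). ∎

### 6.3. Proof of Lemma 5.3

Under (B1), the matrix $E^\sharp=E-\bar E$ need not have norm $O(\sqrt n)$. We control it by row and column weights. The use of Grothendieck–Pietsch factorization for this purpose comes from Le et al. (2017) and Rebrova and Vershynin (2018).

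**Lemma 6.4.** *Under (A1) and (B1), there are nonnegative random vectors $w\in\mathbb R^n$ and $\tilde w\in\mathbb R^p$, each exchangeable, such that*
$$E^\sharp E^{\sharp\prime}\preceq n\operatorname{diag}(w),\qquad E^{\sharp\prime}E^\sharp\preceq n\operatorname{diag}(\tilde w),$$
*and $\sum w_i+\sum\tilde w_j=o(n)$ almost surely.*

*Proof.* We treat $w$; the argument for $\tilde w$ is the same. Among the vectors satisfying the matrix inequality, minimize $\sum w_i$, and take the minimizer of least Euclidean norm. This choice is unique and commutes with row permutations, so it is exchangeable. It remains to find a diagonal majorant of $E^\sharp E^{\sharp\prime}$ with trace $o(n^2)$.

Write $E^\sharp=R_1+R_2-\mathbb ER_2$. Here $R_1$ consists of the centered variables $e_{ij}1\{n^{2/5}<|e_{ij}|\le n^{3/4}\}$, and $R_2$ has entries $e_{ij}1\{|e_{ij}|>n^{3/4}\}$. At the cost of a factor 3, we may treat the three terms separately. The last is harmless, since $\|\mathbb ER_2\|\le n^{1/4}$.

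Outside an event of probability $O(n^{-2})$, every column of $R_2$ has at most five nonzero entries. The Cauchy–Schwarz inequality then gives $R_2R_2'\preceq5\operatorname{diag}(R_2R_2')$. The trace of this majorant is $5\|R_2\|_F^2$. It is $o(n^2)$ almost surely, by the strong law applied at arbitrarily large fixed truncation levels.

For $R_1$, the Grothendieck–Pietsch theorem (Le et al., 2017, Theorem 3.1) gives a diagonal majorant of $R_1R_1'$ with trace at most $(\pi/2)\zeta^2$, where
$$\zeta=\sup\{v'R_1b:v\in\{\pm1\}^n,\ \|b\|=1\}.$$
Let $v_n^2=\mathbb Ee_{11}^21\{|e_{11}|>n^{2/5}\}\to0$. Symmetrization and contraction over the rows give $\mathbb E\zeta\le nv_n+2v_n\sqrt{np}=o(n)$.

Consider a supremum $\zeta$ of sums of independent centered terms, with each term bounded by $a$ and each sum of variance at most $\nu$. Theorem 1.1 of Klein and Rio (2005) gives
$$\mathbb P(\zeta\ge\mathbb E\zeta+x)\le\exp\{-x^2/(2\nu+4a\mathbb E\zeta+3ax)\}.$$
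Take $a=2n^{3/4}$, $\nu=n$ and $x=\varepsilon n$. The bounds are summable, so $\zeta=o(n)$ almost surely. ∎

A sequence that tends to zero almost surely is eventually dominated, almost surely, by some nonrandom null sequence. We can therefore choose $\eta=\eta_n\to0$ in $(0,1)$ such that eventually $\sum w_i+\sum\tilde w_j\le n\eta^2$. Put
$$S=\{i:w_i>\eta\},\qquad T=\{j:\tilde w_j>\eta\},$$
and let $D_S,D_T$ be the corresponding coordinate projections. Eventually $|S|,|T|\le n\eta$. The matrices $E-D_SE^\sharp$ and $E-E^\sharp D_T$ are within $\sqrt{n\eta}$ of $\bar E$ in norm, so both are regular.

There are only $e^{o(n)}$ sets of size at most $n\eta$. We always apply Proposition 3.1 simultaneously to all of them, which permits us to use it for the random sets $S$ and $T$. Writing $V^S=V+\operatorname{range}D_S$, we obtain in particular
$$s_{\min}(Q_{V_\omega^S}E)\ge\sigma\sqrt n\quad\text{for large }n,\text{ almost surely}.\tag{6.9}$$
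Thus $\hat\Sigma_\omega$ is eventually nonsingular. We have not yet used (B2).

*Step 1: the design puts little mass on the heavy rows and columns.* We claim that, almost surely,
$$\|D_SP_{\mathbf j_*}\|\to0,\qquad\|D_TP^M\|\to0,\qquad\max_l\sum_i\tilde x_{il}^2\log(1+w_i/\eta)\to0.\tag{6.10}$$

Condition on the multiset of the $w_i$, and assume that $\sum w_i\le n\eta^2$. The weights are then in uniformly random order. The matrix Chernoff bound for sampling without replacement (Tropp, 2011, Theorem 2.2) applies to any projection $P$ with diagonal entries at most $h_n$. For fixed $\varepsilon>0$ and large $n$, it gives
$$\mathbb P(\|D_SP\|^2\ge\varepsilon)\le n(e\eta/\varepsilon)^{\varepsilon/h_n}.$$
This is summable and proves the first limit. The second follows in the same way.

The coordinates of a uniformly permuted vector are negatively associated (Joag-Dev and Proschan, 1983). Hence the expectation of a product of nonnegative increasing functions of distinct coordinates is at most the product of their expectations. With $a_i=\tilde x_{il}^2/h_n\in[0,1]$, we get
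$$\mathbb E\prod_i(1+w_i/\eta)^{a_i}\le\prod_i(1+a_i\eta)\le e^{\eta/h_n}.$$
The maximum in (6.10) therefore exceeds $\varepsilon$ with conditional probability at most $ke^{-(\varepsilon-\eta)/h_n}$. This is summable by (B2), which proves the claim.

Suppose instead that $k_*$ is bounded and $h_n$ is defined from $\tilde X$ alone. The conditional expectations of $\operatorname{tr}(D_SP_{\mathbf j_*})$ and $\operatorname{tr}(D_TP^M)$ are $O(k_*\eta)$, so the first two limits hold in probability. The rest of the proof then applies along subsequences and gives the second assertion of the lemma.

For a model $\mathbf j\ne\mathbf j_*$, put $d=m+s$ and write
$$V_*=V_{\mathbf j_*},\qquad V_\cap=V_{\mathbf j\cap\mathbf j_*},\qquad V_\cup=V_{\mathbf j\cup\mathbf j_*}=V_*\oplus L.$$
The space $L$ is spanned by the $m$ vectors $\tilde x_l$ with $l\in\mathbf j\setminus\mathbf j_*$. By (B2), its projection satisfies $P_L\preceq\lambda_0^{-1}\sum_{l\in\mathbf j\setminus\mathbf j_*}\tilde x_l\tilde x_l'$. By (6.10), there is a nonrandom $\theta=\theta_n\to0$ such that eventually, for all $\mathbf j$,
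$$\|D_SP_{\mathbf j_*}\|^2\le\theta,\quad\|D_TP^M\|^2\le\theta,\quad\operatorname{tr}(P_LD_S)\le\theta^2m,\quad\sum_i(P_L)_{ii}\log(1+w_i)\le\theta m.\tag{6.11}$$

For $V\subset W$, abbreviate
$$\rho(V,W)=\log\frac{\Delta(W;Y)}{\Delta(V;Y)},\qquad\bar\rho(V,W)=\log\frac{\bar\Delta(W;M)}{\bar\Delta(V;M)}.$$
We need the following stability property. Suppose that $\dim W-\dim V\le d$ and $\operatorname{rank}Q_VM\le d$. Then $\bar\rho(V,W)$ changes by $o(d)$ under each of these operations:

- changing the number $q$ of columns by $o(n)$;
- increasing both dimensions by the same $o(n)$;
- multiplying the nonzero eigenvalues of $M'Q_VM$ and $M'Q_WM$ by factors $1+o(1)$.

Indeed, the factors $(N)_q$ in (3.2) contribute at most $d$ terms $\log(1-q/(n-t))$, each of which changes by $o(1)$. The sums in (3.2) have nonnegative terms that vanish for $l>d$, and each term changes by a factor $e^{o(d)}$. Both statements use the fact that $(N-q)/n$ is bounded away from zero.

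*Step 2: upper bounds by deleting columns.* By (6.2), deleting columns of $Y$ can only increase $\rho(V,W)$. Outside the columns in $T$, the noise agrees with the regular matrix $E-E^\sharp D_T$. Also, by (6.11),
$$(1-\theta)MM'\preceq M(I-D_T)M'\preceq MM'.$$
Proposition 3.1 and stability therefore give, uniformly in $\mathbf j$,
$$\rho(V_{\mathbf j},V_\cup)\le\bar\rho(V_{\mathbf j},V_\cup)+o(d),\qquad\rho(V_\cap,V_{\mathbf j})\le\bar\rho(V_\cap,V_{\mathbf j})+o(d).\tag{6.12}$$

*Step 3: lower bounds by deleting rows.* Let $L_1\subset L$ be spanned by the eigenvectors of the compression of $D_S$ to $L$ whose eigenvalues are at most $\theta$. By (6.11), $L_1$ has codimension at most $\theta m$ in $L$. The space $H=V_*\oplus L_1$ is determined by $\mathbf j$ and $S$. Every $v\in H$ satisfies $\|D_Sv\|^2\le2\theta\|v\|^2$.

For $V\subset H$ and $v\in H$, we have $\operatorname{dist}(v,V^S)=\min_{x\in V}\|(I-D_S)(v-x)\|$. Hence
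$$(1-2\theta)\,v'Q_Vv\le v'Q_{V^S}v\le v'Q_Vv,\qquad\dim V^S=\dim V+|S|.\tag{6.13}$$
Let $(V,W)$ be $(V_\cap,V_*)$ or $(V_*,H)$. Replacing $V$ by $V^S$ decreases the projection $\Pi$ in (6.2). So (6.1) and (6.13) give
$$\rho(V,W)\ge d\log(1-2\theta)+\rho(V^S,W^S).$$
The last term is unchanged when $E$ is replaced by the regular matrix $E-D_SE^\sharp$. By Proposition 3.1 with $\Omega=V_\omega^S$, it equals $\bar\rho(V^S,W^S)+o(d)$. The columns of $M$ lie in $H$, so (6.13) and stability yield
$$\rho(V_\cap,V_*)\ge\bar\rho(V_\cap,V_*)-o(d),\qquad\rho(V_*,H)\ge\bar\rho(V_*,H)-o(d).\tag{6.14}$$

*Step 4: the directions omitted from $H$.* Let $\Pi$ be the projection onto $(V_*+\operatorname{col}E)^\perp$. Let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of its compression to $L$. By (6.2), $\rho(V_*,V_\cup)=\sum_i\log\lambda_i$.

For $t\ge1$, let $D_t$ be the coordinate projection onto $\{i:w_i>t\}\subset S$. Then
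$$\|(I-D_t)E\|\le\|\bar E\|+\sqrt{nt}\le C\sqrt{nt}.$$
Take a unit vector $v\in L$ with $\|D_tv\|^2\le1/4$, and write $\Pi v=v-x-Eb$ with $x\in V_*$. By (6.9), $\sigma\sqrt n\|b\|\le\|\Pi v\|$. Consequently,
$$\|(I-D_t)(v-x)\|\le C\sqrt t\,\|\Pi v\|.$$
On the other hand, $v\perp x$ and
$$\|D_t(v-x)\|^2\le(\tfrac12+\sqrt\theta\|x\|)^2\le(\tfrac14+\theta)(1+\|x\|^2).$$
Thus $\|(I-D_t)(v-x)\|^2\ge1/2$ for large $n$. It follows that $v'\Pi v\ge1/(C_1t)$ for a constant $C_1\ge1$.

The condition $\|D_tv\|^2\le\|v\|^2/4$ holds on a subspace of $L$ of codimension at most $4\operatorname{tr}(P_LD_t)$. By the min–max principle,
$$\#\{i:\lambda_i<1/(C_1t)\}\le4\operatorname{tr}(P_LD_t).$$
Integrate against $dt/t$ over $[1,\infty)$ and use (6.11). With $\log_+=\max(\log,0)$, this gives
$$\sum_i\log_+\frac1{C_1\lambda_i}\le4\sum_i(P_L)_{ii}\log_+w_i\le4\theta m.$$
The smallest $m-\dim L_1\le\theta m$ eigenvalues therefore contribute at least $-\theta m(4+\log C_1)$ to $\sum\log\lambda_i$. By interlacing, the others contribute at least $\rho(V_*,H)$. Since $Q_{V_*}M=0$, formula (3.2) gives $\bar\rho(V_*,H)\ge\bar\rho(V_*,V_\cup)$. Together with (6.14), this proves
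$$\rho(V_*,V_\cup)\ge\bar\rho(V_*,V_\cup)-o(d).\tag{6.15}$$

*Step 5: conclusion.* We have
$$\log\frac{\det\hat\Sigma_{\mathbf j}}{\det\hat\Sigma_{\mathbf j_*}}=\rho(V_*,V_\cup)-\rho(V_{\mathbf j},V_\cup)=\rho(V_\cap,V_{\mathbf j})-\rho(V_\cap,V_*).$$
With $\bar\rho$ in place of $\rho$, both differences equal $\mu_{\mathbf j}-\mu_{\mathbf j_*}$. By (6.12) and (6.15), the first difference is at least $\mu_{\mathbf j}-\mu_{\mathbf j_*}-o(d)$. By (6.12) and (6.14), the second is at most $\mu_{\mathbf j}-\mu_{\mathbf j_*}+o(d)$. ∎

## 7. Conclusion and discussion

When the number of responses is proportional to the sample size, exhaustive search leaves the boundaries $\phi=0$ and $\psi=0$ unchanged. The size of the true model does matter, since it moves the AIC boundary from $\phi(0,\alpha,c)=0$ to $\phi(\beta,\alpha,c)=0$. The moment requirement depends on the design. For i.i.d. errors and $\alpha>0$, four moments are necessary and sufficient for the AIC consistency theorem to hold for every design, while two suffice under (B2).

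Three questions remain open. The boundary cases $\phi=0$, $\psi=0$ and $\Gamma_n\to0$ require fluctuation results. Our treatment of $C_p$ does not cover coefficient matrices of rank proportional to $n$. Finally, (B2) excludes $\beta>0$, and a different design condition would be needed to treat such large true models with only two moments.
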